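# Limits of Additive Penalization in Selective Factor Extraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A natural way to select variables and reduce rank in multivariate regression is to add a penalty on the row norms of the coefficient matrix to a penalty on its singular values. We show that, for Gaussian noise and orthonormal designs, the sum has no better worst-case rate than selection or rank reduction alone, whenever both penalties are symmetric, monotone and submodular. This covers every nondecreasing separable penalty, convex or not. With $p$ predictors, the error can exceed the minimax rate by a factor of order $p^{1/2}/\log p$, even under oracle tuning. The lower bound extends to well-conditioned designs. For concave separable penalties and sufficiently few active predictors and responses, it also extends, up to logarithms, to Gaussian designs with $p\ge n$. Finally, for orthonormal designs with $m\le p$ responses, the best choice of $K$ fixed monotone additive criteria, constraints included, matches the oracle inequality of She's predictive information criterion up to a factor of exact order $\min(m,p/m)^{1/K}$.

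## 1. Introduction

Large multivariate regressions are often simplified by assuming that a few factors, built from a few predictors, explain all the responses. Consider the model
$$
Y=XB^*+E, \tag{1}
$$
where $X\in\mathbb R^{n\times p}$ has rank $q$, $B^*\in\mathbb R^{p\times m}$, and $E$ has independent $\mathcal N(0,1)$ entries. Other noise levels follow by scaling. Suppose that $B^*$ has $J$ nonzero rows and rank $r$. Variable selection alone leaves $Jm$ parameters to estimate, and rank reduction alone leaves about $(q+m)r$ (Lounici et al., 2011; Bunea et al., 2011). Sharpening a result of Bunea et al. (2012), She (2017) showed that the two together give a prediction error of order at most
$$
P_o(J,r)=(q\wedge J+m-r)r+J\log(ep/J). \tag{2}
$$

She's estimators either constrain the rank and penalize the rows, or use (2) itself as the penalty. The latter choice, the predictive information criterion, involves the product of the rank and the number of rows. A simpler proposal is to minimize
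$$
\|Y-XB\|_F^2+\lambda_1J(B)+\lambda_2r(B), \tag{3}
$$
where $J(B)$ counts nonzero rows and $r(B)$ is the rank. She (2017, Section 2.1) set this form aside, remarking without proof that its errors did not appear to be small.

Sums of *norms* are known to be inefficient. Oymak et al. (2015) proved that, in noiseless recovery, combining several structure-inducing norms requires essentially as many measurements as using the best of them; see also Mu et al. (2014) and Kliesch et al. (2019). The first two papers show as well that nonconvex programs succeed with nearly the optimal number of measurements, and nonconvex surrogates have since been developed for this purpose (Kümmerle and Maly, 2023). One might therefore expect nonconvex penalties to remove the difficulty in regression too. We show that they do not.

The paper makes three contributions. First, for well-conditioned designs, we prove a lower bound of order $\min\{Jm,(q+m)r\}$ that holds simultaneously for all symmetric, monotone and submodular penalties on the rows and on the spectrum. Versions are given for concave penalties with $p\ge n$ and for tensor denoising. Second, we find how far (3) must be changed to become optimal: with $J(B)^\alpha$ and $r(B)^\beta$ as penalties, the rate (2) is always attainable by tuning if and only if $1/\alpha+1/\beta\le1$. Third, for orthonormal designs, we determine the order of the loss incurred when the predictive information criterion is replaced by $K$ additive criteria.

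The notation follows She (2017). The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$. We write $w(B)$ for the vector of Euclidean row norms, $s(B)$ for the decreasing vector of singular values, and $P_o(B)=P_o\{J(B),r(B)\}$, with $P_o(0)=0$. For $1\le r\le J\wedge m$, let $\Theta(J,r)=\{B:J(B)\le J,\ r(B)\le r\}$. Given an index set $S$, $X_S$ consists of the columns of $X$ in $S$, $B_S$ is $B$ with the rows outside $S$ set to zero, and $1_S$ is the indicator vector. Finally, $[N]=\{1,\ldots,N\}$, $e_i$ is a coordinate vector, and $\Delta=\hat B-B^*$. Positive constants $C$ and $c$ may change from line to line, and $\lesssim$ and $\asymp$ hide such constants.

## 2. Doubly Penalized Regression

### 2.1 Additive criteria

We study criteria of the form
$$
Q(B)=\|Y-XB\|_F^2+\operatorname{pen}(B),\qquad \operatorname{pen}(B)=F\{w(B)\}+G\{s(B)\}. \tag{4}
$$
All tuning parameters are absorbed into $F$ and $G$.

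**Definition 1.** A function $\phi:[0,\infty)^d\to[0,\infty]$ is a *monotone penalty* if it is permutation invariant, nondecreasing in each coordinate, and zero at the origin. It is a *submodular penalty* if, in addition,
$$
\phi(u\vee v)+\phi(u\wedge v)\le\phi(u)+\phi(v)
$$
for all $u,v$, with maxima and minima taken coordinatewise.

Every separable penalty $\sum_jf(u_j)$ with $f$ nondecreasing and $f(0)=0$ is submodular, since it satisfies the inequality with equality. No continuity, concavity or finiteness is needed. Examples are the $\ell_0$, $\ell_1$, bridge, capped $\ell_1$, elastic net and hard-ridge penalties, the smoothly clipped absolute deviation (Fan and Li, 2001), and the minimax concave penalty (Zhang, 2010). Nondecreasing concave functions of such sums that vanish at zero are also submodular, as is the sorted $\ell_1$ norm. In general, a rank constraint is monotone but not submodular.

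We call $\hat B$ a *$\kappa$-minimizer* if
$$
Q(\hat B)\le Q(B)+\kappa\|B-\hat B\|_F^2\quad\text{for all }B. \tag{5}
$$
Global minimizers satisfy (5). So does every stationary point when $\operatorname{pen}(B)+\kappa\|B\|_F^2$ is convex. This is the case for the penalties of Fan and Li and of Zhang, with $\kappa$ depending only on their concavity parameters. The unqualified word minimizer will mean global minimizer.

### 2.2 Lower bounds under arbitrary tuning

Our first result needs only one well-conditioned block of predictors. For some $\kappa\ge1$, assume that there is a set $T\subset[p]$ with
$$
d=|T|\ge q/\kappa,\qquad \|v\|_2/\kappa\le\|X_Tv\|_2\le\kappa\|v\|_2\quad(v\in\mathbb R^d). \tag{6}
$$
A design with independent $\mathcal N(0,1/n)$ entries satisfies (6) with high probability, for a universal $\kappa$ and any $p$. Put
$$
M=\min\{Jm,(q+m)r\},\qquad M_1=\min(Jm,q+m).
$$

**Theorem 1.** *Assume (1) and (6), and let $2\le J\le d$. There are a matrix $B_0\in\Theta(J,r)$ and an event of probability at least $1-C\exp(-cM_1)$ on which the following holds. For every $B^*=\epsilon B_0$ with $0<\epsilon\le1$, every pair of submodular penalties $F,G$, and every $\kappa$-minimizer of (4),*
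$$
\max\{\|X\Delta\|_F^2,\|\Delta\|_F^2\}\ge c\epsilon^2M. \tag{7}
$$
*The constants depend only on $\kappa$. If $Jm\ge q$, then $\|B_0\|_F^2\le M$.*

The event does not depend on the penalties. They may therefore be chosen by cross-validation, by an information criterion, or by an oracle who knows $B^*$. When $Jm\ge q$, the relative error stays bounded away from zero at every signal strength up to $\|B^*\|_F^2\asymp M$. When (6) holds with $T=[p]$, the two losses in (7) are equivalent, so the bound applies to each. For orthonormal designs it gives the exact rate of the whole class.

**Corollary 1.** *Let $X^{\mathsf T}X=I$ and $2\le J\le p$. With the infimum taken over estimators that minimize (4) for some submodular pair,*
$$
\inf_{\hat B}\sup_{B^*\in\Theta(J,r)}\mathbb E\|X\Delta\|_F^2\asymp\min\{Jm+J\log(ep/J),\ (p+m)r\}.
$$
*This order is attained with either $F=0$ or $G=0$.*

For example, take $J=m=p^{1/2}$ and $r=1$. Every such estimator has worst-case risk at least of order $p$, whereas (2) is of order $p^{1/2}\log p$.

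The reason is easily seen for (3), with $X=I$ and $m\le p$. The saturated model reduces the residual sum of squares by about $pm$, at a cost of $\lambda_1p+\lambda_2m$. To reject it, one needs $\lambda_1\gtrsim m$ or $\lambda_2\gtrsim p$, and either choice erases signals that are well above the level (2). For general penalties, $\hat B$ need have neither zero rows nor low rank. The proof then bounds the marginal cost of a row and of a singular value at $\hat B$, and extrapolates by submodularity.

When $p\gg n$, a small prediction error need not imply a small estimation error. The next theorem concerns prediction alone.

**Theorem 2.** *Assume (1), where $X$ has independent $\mathcal N(0,1/n)$ entries, is independent of $E$, and has $p\ge n$. Let $L=\log(ep/n)$, and suppose that $J\vee m\le c_0n/L$ for a sufficiently small universal $c_0$. There is a nonrandom $B^*\in\Theta(J,r)$ such that, with probability at least $1-C\exp(-cM_1/L)$, the following holds. For all nondecreasing concave $f,g:[0,\infty)\to[0,\infty)$ vanishing at zero, every minimizer of*
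$$
\|Y-XB\|_F^2+\sum_jf\{w_j(B)\}+\sum_ig\{s_i(B)\}
$$
*satisfies $\|X\Delta\|_F^2\ge cM/L^2$. The constants are universal.*

This includes (3). If $p$ is polynomial in $n$, $J=m=\lfloor n^{1/2}\rfloor$ and $r=1$, the error is at least of order $n/\log^2n$, against an upper bound of order $n^{1/2}\log n$ for She's estimators.

We compare these results with earlier lower bounds. Those of Oymak et al. (2015), Mu et al. (2014) and Kliesch et al. (2019) rest on the subdifferentials of norms, as does the analysis of convex denoising by Oymak and Hassibi (2016). Zhang et al. (2017) treat separable nonconvex penalties, but obtain bad local optima for a single sparsity structure on specially constructed designs. Here the design may be orthonormal, and the global optimum fails. Comparing with a very large model to show that a penalty is too small is the minimal-penalty idea of Birgé and Massart (2007).

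### 2.3 Penalties with increasing marginal costs

Theorem 1 suggests charging more for each further row or factor. Consider
$$
\|Y-XB\|_F^2+\lambda_1J(B)^\alpha+\lambda_2r(B)^\beta,\qquad 1\le\alpha,\beta<\infty. \tag{8}
$$

**Theorem 3.** *Assume (1).*

*(i) Suppose $1/\alpha+1/\beta\le1$. For any design and $J\le q$, set $\lambda_1=AP_o(J,r)/J^\alpha$ and $\lambda_2=AP_o(J,r)/r^\beta$, with $A$ a sufficiently large constant. Then minimizers of (8) satisfy $\mathbb E\|X\Delta\|_F^2\lesssim P_o(J,r)$ for all $B^*\in\Theta(J,r)$.*

*(ii) Suppose $\gamma=\beta(1/\alpha+1/\beta-1)>0$. Let $p=\lceil m^{1+\beta/\alpha}\rceil$ and $X=I_p$, so that $P_o(m,1)\lesssim m\log(em)$. There is $B^*\in\Theta(m,1)$ such that, with probability at least $1-\exp(-cpm)$, all minimizers of (8), for all $\lambda_1,\lambda_2\ge0$, satisfy $\|\Delta\|_F^2\ge cm^{1+\gamma}$. Here the constants depend only on $\alpha$ and $\beta$.*

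Criterion (3) has $(\alpha,\beta)=(1,1)$. She's row penalty with a rank constraint corresponds formally to $(1,\infty)$, which lies exactly on the boundary of the optimal region.

## 3. Adaptation and Model Comparison

Theorem 3(i) uses the values of $J$ and $r$. The predictive information criterion does not. She (2017, Theorem 2) proved that its minimizer satisfies
$$
\mathbb E\max\{\|X\Delta\|_F^2,P_o(\hat B)\}\le C_*\Big[\inf_B\{\|XB-XB^*\|_F^2+P_o(B)\}+1\Big] \tag{9}
$$
with $C_*$ constant. We now ask how large $C_*$ must be for additive criteria. Submodularity is dropped, so constraints and rapidly growing penalties are allowed.

**Theorem 4.** *Assume (1), with $X^{\mathsf T}X=I$ and $m\le p$, and let $\Lambda=\min(m,p/m)$.*

*(i) There are matrices $B_1\in\Theta(p,1)$ and $B_2\in\Theta(m,m)$ with the following property. For any nonrandom monotone penalties $F,G$, there is $B^*\in\{B_1,B_2\}$ such that, with probability at least $1-C\exp(-cp)$, every minimizer of (4) has $\|X\Delta\|_F^2\ge cpm$.*

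*(ii) Fix any $K$ nonrandom pairs of monotone penalties, and suppose $\Lambda^{1/K}\ge C$. There is $B^*$ with $P_o(B^*)\le3p$ such that, with probability at least $1-C/p$, every minimizer of each of the $K$ criteria satisfies*
$$
\max\{\|X\Delta\|_F^2,P_o(\hat B)\}\ge c\Lambda^{1/K}p.
$$

*(iii) For every $K\ge1$, there are $K$ nonrandom monotone pairs, with criteria $Q_1,\ldots,Q_K$, such that minimizers of $\min_kQ_k$ satisfy (9) with $C_*=C\Lambda^{1/K}$.*

*All constants are universal.*

Part (i) says that, on one of two fixed signals, any additive criterion has an error at least of the same order as unregularized least squares. Since $P_o(B_i)\lesssim p+m^2$, a factor of order $\Lambda$ is lost in prediction alone. This factor is $p^{1/2}$ when $m=p^{1/2}$.

Parts (ii) and (iii) show that the best $C_*$ obtainable by choosing among the minimizers of $K$ additive criteria has exact order $\Lambda^{1/K}$. The lower bound holds whatever rule makes the final choice. A bounded $C_*$ thus requires at least a constant multiple of $\log\Lambda$ criteria, and a geometric grid of constraints of that size suffices.

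## 4. Low-Rank Tensors

The same argument applies to sums of spectral penalties. Let $Y=B^*+E$ be a $d\times\cdots\times d$ array of order $k\ge2$, with independent standard normal noise. Write $B_{(l)}$ for the $d\times d^{k-1}$ unfolding along mode $l$, and consider
$$
\|Y-B\|_F^2+\sum_{l=1}^kG_l\{s(B_{(l)})\}. \tag{10}
$$

**Theorem 5.** *For $1\le r\le d$, there is $B^*$ whose unfoldings all have rank $r$ such that the following holds with probability at least $1-C\exp(-cd^{k-1})$. For all submodular penalties $G_1,\ldots,G_k$, every $\kappa$-minimizer of (10) satisfies $\|\Delta\|_F^2\ge crd^{k-1}$. The constants depend only on $k$ and $\kappa$.*

The order $rd^{k-1}$ is already attained by penalizing the rank of one unfolding. For $k=3$ and $r=1$ it equals $d^2$, although the model has only about $3d$ parameters. Mu et al. (2014) found the same order for the number of noiseless measurements required by sums of nuclear norms.

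## 5. Discussion

Our results are consistent with the success of nonconvex programs in noiseless recovery, because the penalized and constrained forms of a nonconvex problem can differ greatly. For $J\le q$, least squares subject to $J(B)/J+r(B)/r\le2$ returns a matrix with at most $2J$ nonzero rows and rank at most $2r$. By (A.1) below, it attains the rate (2) on $\Theta(J,r)$. In the examples of Section 2.2, no choice of multipliers in (3) comes close to this solution.

The lower bounds concern signals of moderate strength, and do not rule out good behaviour for very strong signals. They do not cover coordinate-specific weights, refitting in a second stage, or penalties on the entries of a factorization. We do not know whether concavity and the factor $L^2$ can be removed from Theorem 2. The bound in Theorem 4(ii) is proved for the joint loss in (9), not for prediction error alone.

## Appendix A. Proofs of Theorems

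We use three standard facts.

- An $\ell$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $\exp\{-t^2/(2\ell^2)\}$.
- For an $n\times N$ standard Gaussian matrix $W$, with probability at least $1-2e^{-t^2/2}$, all unit vectors $v$ satisfy $\sqrt n-\sqrt N-t\le\|Wv\|_2\le\sqrt n+\sqrt N+t$ (Davidson and Szarek, 2001).
- Mirsky's inequality states that $\|s(B)-s(B')\|_2\le\|B-B'\|_F$.

We also use the following bound, established in the proof of Theorem 2 of She (2017). There are a universal constant $A_0$ and a random variable $R\ge0$ with $\mathbb ER\le C$ such that, for all $B,B'$,
$$
2\langle E,X(B'-B)\rangle\le\tfrac14\|X(B'-B)\|_F^2+A_0\{P_o(B')+P_o(B)\}+R. \tag{A.1}
$$
Inserting (A.1) into $Q(\hat B)\le Q(B)$ shows that, for any penalty with $\operatorname{pen}\ge2A_0P_o$, additive or not, a minimizer satisfies
$$
\mathbb E\max\{\|X\Delta\|_F^2,P_o(\hat B)\}\lesssim\inf_B\{\|XB-XB^*\|_F^2+\operatorname{pen}(B)\}+1. \tag{A.2}
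$$

Finally, a $\kappa$-minimizer has finite penalty, by comparison with zero. Taking $B=\hat B-H$ in (5) and using $Y-X\hat B=E-X\Delta$ gives
$$
\operatorname{pen}(\hat B)-\operatorname{pen}(\hat B-H)\le2\langle E,XH\rangle+\|X\Delta\|_F^2+2\|XH\|_F^2+\kappa\|H\|_F^2. \tag{A.3}
$$
For a global minimizer the last term is absent.

### A.1 Proof of Theorem 1

The proof uses two lemmas, proved in Appendix B.

**Lemma 1.** *Let $\phi$ be a submodular penalty with $\phi(u)<\infty$, and let $u^0$ be $u$ with the coordinates in $S$ set to zero. If $k\ge1$ of the coordinates in $S$ satisfy $u_j\ge t>0$, then for every index set $T$,*
$$
\phi(t1_T)\le\phi(u)+(|T|/k)\{\phi(u)-\phi(u^0)\}.
$$

**Lemma 2.** *Let $W\in\mathbb R^{n\times N}$ be nonrandom, with column norms at least $1/\kappa$, where $\kappa\ge1$. Let $E$ be an $n\times m$ standard Gaussian matrix. Obtain $Z$ from $W^{\mathsf T}E$ by shrinking every row of norm greater than $\sqrt m$ to norm $\sqrt m$. Then $\|Z\|_2\le\|W^{\mathsf T}E\|_2$, and*
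$$
\langle E,WZ\rangle\ge Nm/(16\kappa^2)
$$
*with probability at least $1-\exp\{-Nm/(32\kappa^2\|W\|_2^2)\}$.*

We pad $Z$ with zeros whenever a $p\times m$ matrix is needed.

*The signal.* Set $k=\lceil d/m\rceil$ and $\nu^2=km$. Then $d\vee m\le\nu^2\le d+m$ and $q+m\le2\kappa\nu^2$. If $J\ge k$, let $r_0=r\wedge\lfloor J/k\rfloor$, choose disjoint sets $S_1,\ldots,S_{r_0}\subset T$ of size $k$, and put
$$
\bar B=\sqrt m\sum_{i=1}^{r_0}1_{S_i}e_i^{\mathsf T},\qquad S=\bigcup_iS_i.
$$
If $J<k$, let $r_0=1$, choose $S\subset T$ of size $J-1$ and $j\in T\setminus S$, and put
$$
\bar B=\sqrt m\,\{1_S+(k-J+1)^{1/2}1_{\{j\}}\}e_1^{\mathsf T}.
$$
In both cases $\bar B\in\Theta(J,r)$, its rows in $S$ have norm $\sqrt m$, and its $r_0$ nonzero singular values equal $\nu$. With $M_0=|S|m$,
$$
M/(2\kappa)\le M_0\le r_0\nu^2\le dm.
$$
If $Jm\ge q$, the first case applies and $\|\bar B\|_F^2=r_0\nu^2\le M$.

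Let $B_0=\delta\bar B$, where $\delta\le1/4$ will be chosen depending only on $\kappa$. Thus $B^*=a\bar B$ with $a=\epsilon\delta\le\delta$. Except in probability bounds, the constants below do not depend on $\delta$.

*The event.* Only inner products of the form $\langle E,XH\rangle$ matter, so we may replace $E$ by its projection onto the column space of $X$. With probability at least $1-C\exp(-cM_1)$,
$$
\|E\|_2\le C\nu,\quad\|X_S^{\mathsf T}E\|_F\le2\kappa\sqrt{M_0},\quad|\langle E,X\bar B_S\rangle|\le\delta M_0,\quad|\langle E,X\bar B\rangle|\le\delta r_0\nu^2,
$$
and the conclusion of Lemma 2 holds for $W=X_T$. On this event we also have $\|E\|_F\le(q\wedge m)^{1/2}\|E\|_2\le C\sqrt{dm}$ and $\|Z\|_2\le C\nu$. The event involves neither $\epsilon$ nor the penalties. Suppose that it occurs and that some $\kappa$-minimizer satisfies
$$
\|X\Delta\|_F\vee\|\Delta\|_F\le\delta a\sqrt{M_0}. \tag{A.4}
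$$

*Step 1: the cost of rows.* Take $H=\hat B_S$. Then $\|H\|_F\le2a\sqrt{M_0}$, $\|XH\|_F\le\kappa\|H\|_F$, and
$$
\langle E,XH\rangle\le a\langle E,X\bar B_S\rangle+\|X_S^{\mathsf T}E\|_F\|\Delta\|_F\le C\delta aM_0.
$$
Hence the right side of (A.3) is at most $C\delta aM_0$. Deleting rows cannot increase any singular value, so the same bound holds for the decrease in $F$ alone. By (A.4), at most $4\delta^2|S|\le|S|/2$ of the rows of $\hat B$ in $S$ have norm below $a\sqrt m/2$. Lemma 1 gives
$$
F\{(a\sqrt m/2)1_T\}\le F\{w(\hat B)\}+C\delta a\,dm. \tag{A.5}
$$

*Step 2: the cost of singular values.* Let $\Pi$ project onto the first $r_0$ right singular vectors of $\hat B$, and take $H=\hat B\Pi$. This is a best approximation to $\hat B$ of rank at most $r_0$, so $\|H-B^*\|_F\le2\|\Delta\|_F$. Moreover,
$$
H-B^*=\Delta\Pi-B^*(I-\Pi).
$$
The matrix $B^*(I-\Pi)=(B^*-H)(I-\Pi)$ is supported on $T$ and has Frobenius norm at most $2\|\Delta\|_F$. Therefore $\|X(H-B^*)\|_F\le C\delta a\nu\sqrt{r_0}$. Since $H-B^*$ has rank at most $2r_0$,
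$$
\langle E,XH\rangle\le\delta ar_0\nu^2+\sqrt{2r_0}\,\|E\|_2\|X(H-B^*)\|_F\le C\delta ar_0\nu^2.
$$
The right side of (A.3) is thus at most $C\delta ar_0\nu^2$.

Passing from $\hat B$ to $\hat B(I-\Pi)$ removes the first $r_0$ singular values and increases no row norm. So $G$ alone decreases by at most $C\delta ar_0\nu^2$. By Mirsky's inequality and (A.4), at least $r_0/2$ of the removed singular values are at least $a\nu/2$. Lemma 1 and $(d\wedge m)\nu^2\le2dm$ yield
$$
G\{(a\nu/2)1_{[d\wedge m]}\}\le G\{s(\hat B)\}+C\delta a\,dm. \tag{A.6}
$$

*Step 3: a matrix that fits the noise.* Let $D=c_1aZ$, with $c_1>0$ small enough that its row norms are at most $a\sqrt m/2$ and $\|D\|_2\le a\nu/2$. It is supported on $T$ and has rank at most $d\wedge m$. By (A.5) and (A.6),
$$
\operatorname{pen}(D)\le\operatorname{pen}(\hat B)+C\delta a\,dm.
$$
Lemma 2 gives $\langle E,XD\rangle\ge ca\,dm$, and so
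$$
\begin{aligned}
\|Y-XD\|_F^2-\|Y-X\hat B\|_F^2
&\le\|X(D-B^*)\|_F^2-2\langle E,XD\rangle+2\langle E,XB^*\rangle+2\langle E,X\Delta\rangle\\
&\le-ca\,dm+C\delta a\,dm.
\end{aligned}
$$
Also $\|D-\hat B\|_F^2\le Ca^2dm$. For small enough $\delta$, these inequalities contradict (5). Hence (A.4) fails, which proves (7). ∎

### A.2 Proof of Corollary 1

The penalties $2A_0[mJ(B)+J(B)\log\{ep/J(B)\}]$ and $4A_0(p+m)r(B)$ are submodular, and each is at least $2A_0P_o(B)$. The upper bound follows from (A.2).

For the lower bound, consider matrices with a single nonzero column. The classical bound for $J$-sparse normal means shows that every estimator has worst-case risk at least $cJ\log(ep/J)$ (Birgé and Massart, 2001). If $M_1$ exceeds a large constant, Theorem 1 also gives risk at least $cM$. Otherwise $M\le M_1^2$ is bounded, and the same conclusion follows from the classical bound. Averaging the two lower bounds completes the proof. ∎

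### A.3 Proof of Theorem 2

*The design.* Let $h=\lfloor c'n/L\rfloor$, with $c'$ a small universal constant. We take $c_0$ small enough that $J\le h\le n/3$ and $h\asymp n/L$. The Gaussian singular value bound, $\binom pN\le(ep/N)^N$ and a union bound show that, with probability at least $1-Ce^{-cn}$:

(a) $\|B\|_F/2\le\|XB\|_F\le2\|B\|_F$ whenever $J(B)\le3h$;

(b) $\|X_T\|_2\le C_1(LN/n)^{1/2}$ whenever $|T|=N\ge n$, where $C_1\ge1$;

(c) $\|X_{[N]}\|_2\le3(N/n)^{1/2}$ for $n\le N\le p$.

Condition on such a design.

*The signal and the event.* Put $k=J\wedge\lceil n/m\rceil$, $r_0=r\wedge\lfloor J/k\rfloor$ and $a=\delta/\sqrt L$. The small constant $\delta$ is chosen below, and we then require $c_0\le\delta^2$. For disjoint sets $S_i$ of size $k$, let
$$
B^*=a\sqrt m\sum_{i=1}^{r_0}1_{S_i}e_i^{\mathsf T},\qquad S=\bigcup_iS_i,\qquad M_0=|S|m.
$$
Then $M/4\le M_0\le nm$. The nonzero singular values of $B^*$ equal $s_*=a\sqrt{km}\le a\sqrt{2n}$, and $r_0s_*^2=a^2M_0$.

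Let the columns of $U$ be an orthonormal basis for the column space of $XB^*$. Since $m\le a^2n$, with probability at least $1-C\exp(-cM_1/L)$ we have
$$
\|E\|_2\le3\sqrt n,\quad\|X_S^{\mathsf T}E\|_F\le4\sqrt{M_0},\quad\langle E,XB^*\rangle\le a^2M_0,\quad\|U^{\mathsf T}E\|_F\le2a\sqrt{r_0n}.
$$
We also require the conclusion of Lemma 2 for every $W=X_{[N]}$, $n\le N\le p$. By (a) and (c), this fails with probability at most $pe^{-cnm}$. As $p\le ne^{c_0n}$, that probability is at most $Ce^{-cn}$ for small $c_0$.

Suppose that a minimizer has $\|X\Delta\|_F\le a^2\sqrt{M_0}$. It suffices to derive a contradiction. Expanding $Q(\hat B)\le Q(D)$ gives, for every $D$,
$$
\operatorname{pen}(\hat B)+2\langle E,XD\rangle\le\operatorname{pen}(D)+2\|XD\|_F^2+Ca^2\sqrt{nmM_0}. \tag{A.7}
$$

*One of the penalties is large.* Take $D=\tau(n/N)Z$, with $Z$ given by Lemma 2 for $X_{[N]}$. Its row norms are at most $\tau n\sqrt m/N$, and
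$$
\|D\|_2\le9\tau n/\sqrt N,\qquad\|XD\|_F^2\le9\tau^2nm,\qquad\langle E,XD\rangle\ge\tau nm/64.
$$
Fix a small universal $\tau$. For all sufficiently small $\delta$, (A.7) implies
$$
Nf(n\sqrt m/N)+mg(n/\sqrt N)\ge2c_1nm\qquad(n\le N\le p), \tag{A.8}
$$
with $c_1$ universal. Let $N_1$ be the least $N$ in this range for which the first term is at least $c_1nm$. Set $N_1=p+1$ if there is none.

*The small rows are negligible.* Define $N=2h$ if $N_1=n$, and $N=N_1-1$ otherwise. Let $T$ index the $N$ largest rows of $\hat B$. We claim that
$$
\|\hat B_{T^c}\|_F+\|X\hat B_{T^c}\|_F\le C\delta a\sqrt{M_0}. \tag{A.9}
$$
This is trivial if $N_1=p+1$. Otherwise put $t_1=n\sqrt m/N_1$. Concavity and monotonicity give $f(t)\ge c_1\sqrt m\,(t\wedge t_1)$. Using (A.7) with $D=0$, we obtain
$$
\sum_j\{w_j(\hat B)\wedge t_1\}\le Ca^2\sqrt{nM_0}.
$$
In particular, at most $C\delta^2N_1/L$ row norms exceed $t_1$. For small $\delta$, this number is at most $N-h$ under either definition of $N$.

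Following Candès et al. (2006), split $T^c$ into consecutive blocks of $h$ rows in decreasing order of norm. The Frobenius norm of a block is at most $h^{-1/2}$ times the sum of the $h$ preceding row norms, none of which exceeds $t_1$. The block norms therefore sum to at most $Ca^2(nM_0/h)^{1/2}\le C\delta a\sqrt{M_0}$. Applying (a) to each block proves (A.9).

*Case 1: $N_1=n$.* The matrix $\hat B_T-B^*$ has at most $3h$ nonzero rows. By (a) and (A.9), $\|\Delta\|_F\le C\delta a\sqrt{M_0}$. For small $\delta$, at least half of the rows of $\hat B$ in $S$ have norm at least $a\sqrt m/2$. Since $t_1=\sqrt m$, deleting the rows in $S$ reduces the penalty by at least $c_1aM_0/4$. Exactly as in Step 1 of Appendix A.1, (A.3) bounds this reduction by $C\delta aM_0$. This is a contradiction for small $\delta$.

*Case 2: $N_1>n$.* By (A.8), $g(n/\sqrt N)\ge c_1n$, and hence $g(t)\ge c_1\sqrt N\,t$ for $t\le n/\sqrt N$. Set
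$$
t_0=\frac{s_*}{4C_1(LN/n)^{1/2}}\le\frac n{\sqrt N}.
$$
Let $r'$ be the number of singular values of $\hat B$ exceeding $t_0$, and let $\Pi$ project onto the corresponding right singular vectors. Write
$$
XB^*=X\hat B_T\Pi+X\hat B_T(I-\Pi)+(X\hat B_{T^c}-X\Delta).
$$
The first term has rank at most $r'$. The second has spectral norm at most $s_*/4$, by (b). The third has Frobenius norm at most $C\delta s_*\sqrt{r_0}$, by (A.9). By (a), $XB^*$ has $r_0$ singular values of size at least $s_*/2$. Mirsky's inequality then gives $(r_0-r')s_*^2/16\le C\delta^2r_0s_*^2$, so $r'\ge r_0/2$ for small $\delta$.

Removing $H=\hat B\Pi$ increases no row norm, so it reduces the penalty by at least $r'g(t_0)\ge cr's_*\sqrt{n/L}$. On the other hand, $\|XH\|_F\le\|X\hat B\|_F\le3s_*\sqrt{r_0}$, and
$$
\langle E,XH\rangle\le\|U^{\mathsf T}E\|_F\|XB^*\|_F+\sqrt{r'}\,\|E\|_2\|X\Delta\|_F\le Car's_*\sqrt n.
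$$
Since $s_*\le a\sqrt{2n}$, (A.3) bounds the reduction by $C\delta r's_*\sqrt{n/L}$. This is again a contradiction for small $\delta$. ∎

### A.4 Proof of Theorem 3

(i) Put $x=1\vee\{J(B)/J\}$ and $y=1\vee\{r(B)/r\}$. Since $J+m-r\ge(J+m)/2$, definition (2) gives $P_o(B)\le2xyP_o(J,r)$. The assumption on the exponents implies
$$
xy\le x^\alpha\vee y^\beta\le1+\{J(B)/J\}^\alpha+\{r(B)/r\}^\beta.
$$
Thus $\operatorname{pen}(B)+AP_o(J,r)\ge AP_o(B)/2$. Adding a constant to the penalty does not change the minimizers. For $A\ge4A_0$, the result follows from (A.2) with $B=B^*$.

(ii) Let $B^*$ have $m$ identical nonzero rows and $\|B^*\|_F^2=\delta pm^{1-\beta}\ge\delta m^{1+\gamma}$, where $\delta\le1/4$. The event $\|E\|_F^2\ge pm/4$ has the stated probability. Suppose that it occurs and that a minimizer has $\|\Delta\|_F\le\|B^*\|_F/2$. Then $J(\hat B)\ge m/2$ and $r(\hat B)\ge1$.

The penalty is invariant under positive scaling, so $\langle Y-\hat B,\hat B\rangle=0$. Comparison with zero now gives $\operatorname{pen}(\hat B)\le\|\hat B\|_F^2\le3\|B^*\|_F^2$. Consequently,
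$$
Q(Y)=\operatorname{pen}(Y)\le\max\{(2p/m)^\alpha,m^\beta\}\operatorname{pen}(\hat B)\le3\cdot4^\alpha\delta pm.
$$
But $Q(\hat B)\ge\|E-\Delta\|_F^2\ge pm/16$, a contradiction for small $\delta$. ∎

### A.5 Proof of Theorem 4

Replacing $Y$ by $X^{\mathsf T}Y$, we may assume $X=I_p$. The next lemma combines the row cost of one estimate with the spectral cost of another.

**Lemma 3.** *Let $J\le p$ and $1\le r\le J\wedge m$. There is a set $\mathcal G_{J,r}$ of noise matrices, of probability at least $1-Ce^{-cJ}$, with the following property. Let $B_1$ have exactly $J$ nonzero rows, of equal norm, and let $B_2$ have exactly $r$ nonzero singular values, all equal, with $\|B_1\|_F=\|B_2\|_F=\rho$. Fix monotone $F,G$. Suppose that $\hat B_i$ minimizes (4) for the data $B_i+E_i$, that $\|\hat B_i-B_i\|_F\le\rho/4$ for $i=1,2$, and that $E_1\in\mathcal G_{J,r}$. Then*
$$
\rho\sqrt{Jr}\le C\max\{\rho^2,\langle E_1,\hat B_1\rangle,\langle E_2,\hat B_2\rangle\}.
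$$

(i) Let $B_1$ be proportional to $1_{[p]}e_1^{\mathsf T}$ and $B_2$ to $(I_m,0)^{\mathsf T}$, both with Frobenius norm $\rho=\delta\sqrt{pm}$, where $\delta\le1/4$. Let $\mathcal G$ be the subset of $\mathcal G_{p,m}$ on which $\|E\|_F\le2\sqrt{pm}$ and $\langle E,B_i\rangle\le\rho^2$ for $i=1,2$. It has probability at least $1-Ce^{-cp}$.

Suppose that, for each $i$, some $E_i\in\mathcal G$ admits a minimizer with $\|\hat B_i-B_i\|_F\le\delta\rho$. Then $\langle E_i,\hat B_i\rangle\le3\rho^2$, and Lemma 3 gives $\rho^2/\delta\le C\rho^2$. This is false for small $\delta$. For one of the two signals, therefore, all minimizers have squared error above $\delta^4pm$ throughout $\mathcal G$.

(ii) Let $\theta=\lfloor\Lambda^{1/K}\rfloor\ge2$. For $i=0,\ldots,K$, set
$$
r_i=\theta^i,\qquad J_i=r_i\lfloor p/r_i^2\rfloor.
$$
Since $r_i\le\Lambda\le m\wedge\sqrt p$, we have $p/2\le J_ir_i\le p$. Let $B_i$ be proportional to $\sum_{l\le r_i}1_{S_l}e_l^{\mathsf T}$, for disjoint sets of size $J_i/r_i$, with Frobenius norm $\rho=\delta\sqrt{\theta p}$. Its nonzero rows have equal norms, its nonzero singular values are equal, and $P_o(B_i)\le J_ir_i+mr_i+p\le3p$. For $i<l$,
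$$
J_ir_l\ge\theta p/2,\qquad J_i\ge p/r_l\ge\sqrt p\ge r_l.
$$

Let $\mathcal G$ be the intersection of all $\mathcal G_{J_i,r_l}$, $i<l$, with the event $R\le p$, where $R$ is as in (A.1). Since $K\le\log_2p$, it has probability at least $1-C/p$.

Suppose that, for every $i$, some $E_i\in\mathcal G$ and some criterion admit a minimizer with $\|\hat B_i-B_i\|_F^2\vee P_o(\hat B_i)\le\rho^2/16$. By (A.1) with $B=0$, $\langle E_i,\hat B_i\rangle\le C\rho^2+p$. Two indices $i<l$ must use the same criterion. Lemma 3 then gives $\rho^2/\delta\le C(\rho^2+p)$, which is false if $\delta$ is small and $\theta\ge\delta^{-2}$. The conclusion follows as in (i).

(iii) Let $A=2A_0$ and $k=1,\ldots,K$, and abbreviate $J(B)$ and $r(B)$ to $J$ and $r$. If $\Lambda=m$, set
$$
\operatorname{pen}_k(B)=A\{J\Lambda^{k/K}+J\log(ep/J)+mr\}\quad\text{for }r\le\Lambda^{k/K}.
$$
Otherwise set
$$
\operatorname{pen}_k(B)=A\{J\log(ep/J)+2m\Lambda^{k/K}r\}\quad\text{for }J\le m\Lambda^{k/K}.
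$$
In both cases the penalty is infinite when the constraint fails. Each $\operatorname{pen}_k$ is a sum of two monotone penalties and is at least $AP_o$. Taking the least feasible $k$, and using $J+m-r\ge J\vee m$, gives $\min_k\operatorname{pen}_k\le2A\Lambda^{1/K}P_o$. Now apply (A.2) to $\min_k\operatorname{pen}_k$. ∎

### A.6 Proof of Theorem 5

Let $\nu^2=d^{k-1}$ and $B^*=\delta\nu\sum_{i\le r}e_i^{\otimes k}$, with $\delta\le1/4$. Every unfolding has $r$ nonzero singular values, equal to $\delta\nu$. With the stated probability, $\|E_{(l)}\|_2\le3\nu$ for all $l$, $\|E\|_F^2\ge d^k/4$, and $\langle E,B^*\rangle\le\delta^2r\nu^2$. Suppose that $\|\Delta\|_F\le\delta^2\nu\sqrt r$.

Fix $l$, and let $H_{(l)}$ consist of the first $r$ singular components of $\hat B_{(l)}$. Then $\|H-B^*\|_F\le2\|\Delta\|_F$, so
$$
\langle E,H\rangle\le\delta^2r\nu^2+6\nu\sqrt{2r}\,\|\Delta\|_F\le C\delta^2r\nu^2.
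$$
Subtracting $H$ applies an orthogonal projection along mode $l$. This multiplies every other unfolding on the right by an orthogonal projection, and so increases none of its singular values. As in Step 2 of Appendix A.1, (A.3), Mirsky's inequality and Lemma 1 give
$$
G_l\{(\delta\nu/2)1_{[d]}\}\le G_l\{s(\hat B_{(l)})\}+C\delta^2d^k.
$$

All unfoldings of $D=\delta E/6$ have spectral norm at most $\delta\nu/2$. Hence $\operatorname{pen}(D)\le\operatorname{pen}(\hat B)+Ck\delta^2d^k$, while $\langle E,D\rangle\ge\delta d^k/24$. Since $\|E\|_F^2\le9d^k$, the calculation in Step 3 yields
$$
Q(D)-Q(\hat B)+\kappa\|D-\hat B\|_F^2\le-\delta d^k/12+Ck\delta^2d^k.
$$
For small $\delta$, this contradicts (5). ∎

## Appendix B. Proofs of Lemmas

### B.1 Proof of Lemma 1

Shrink $S$ to the $k$ coordinates with $u_j\ge t$, and lower those coordinates to $t$. Neither operation increases the right side of the claimed inequality. We may therefore assume that $|S|=k$ and $u=u^0+t1_S$.

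By submodularity, the cost of raising one coordinate between two given values is nonincreasing in the other coordinates. By symmetry, $\eta=\phi(u)-\phi(u-te_i)$ is the same for all $i\in S$. Passing from $u^0$ to $u$ one coordinate at a time thus gives $\phi(u)-\phi(u^0)\ge k\eta$.

Fix $i\in S$ and a coordinate $j$ with $u_j=x<t$. Let $\psi$ denote $\phi$ as a function of coordinates $i$ and $j$, the others being held at $u$. Symmetry and submodularity give $\psi(t,t)+\psi(x,x)\le2\psi(t,x)$. Hence
$$
\psi(t,t)-\psi(t,x)\le\psi(t,x)-\psi(x,x)\le\psi(t,x)-\psi(0,x)=\eta.
$$
Raising coordinate $j$ to $t$ therefore costs at most $\eta$, and this remains true after other coordinates have been raised. It follows that $\phi(t1_T)\le\phi(u\vee t1_T)\le\phi(u)+|T|\eta$. ∎

### B.2 Proof of Lemma 2

The matrix $Z$ is $W^{\mathsf T}E$ multiplied on the left by a diagonal contraction, which gives the spectral bound. Let $u_j$ be the norm of row $j$ of $W^{\mathsf T}E$. Then $\mathbb Eu_j\ge\sqrt m/(2\kappa)$, and $\sum_ju_j$ is a $\sqrt N\|W\|_2$-Lipschitz function of $E$. With the stated probability, $\sum_ju_j\ge N\sqrt m/(4\kappa)$. Taking $t=\sqrt m/(2\kappa)\le\sqrt m$, we obtain
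$$
\langle E,WZ\rangle=\sum_j\min(u_j^2,\sqrt m\,u_j)\ge\sum_j(tu_j-t^2/4)\ge\frac{Nm}{16\kappa^2}.\qquad∎
$$

### B.3 Proof of Lemma 3

Let $J'=\lceil J/2\rceil$ and $r'=\lceil r/2\rceil$, and let $E'$ be the leading $J'\times r'$ block of the noise. Define $\mathcal G_{J,r}$ by requiring $\|E'\|_2\le3\sqrt{J'}$ and the conclusion of Lemma 2 for $E'$, with $W=I$ and $\kappa=1$. This set has the stated probability. For $E_1\in\mathcal G_{J,r}$, put $D=\rho Z/(6\sqrt{Jr})$. Then
$$
\|D\|_F\le\rho,\qquad\langle E_1,D\rangle\ge\rho\sqrt{Jr}/384.
$$

The matrix $D$ has at most $J'$ nonzero rows, each of norm at most $\rho/(2\sqrt J)$. It has at most $r'$ nonzero singular values, each at most $\rho/(2\sqrt r)$. Because $\|\hat B_1-B_1\|_F\le\rho/4$, at least $J'$ rows of $\hat B_1$ have norm at least $\rho/(2\sqrt J)$. Likewise, by Mirsky's inequality, at least $r'$ singular values of $\hat B_2$ are at least $\rho/(2\sqrt r)$. Symmetry and monotonicity give
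$$
\operatorname{pen}(D)\le F\{w(\hat B_1)\}+G\{s(\hat B_2)\}\le\operatorname{pen}(\hat B_1)+\operatorname{pen}(\hat B_2).
$$

Let $\Gamma=2\max_i\langle B_i+E_i,\hat B_i\rangle$. Comparing each $\hat B_i$ with zero shows that $\operatorname{pen}(\hat B_i)\le\Gamma$. Comparing $\hat B_1$ with $D$ then gives
$$
2\langle B_1+E_1,D\rangle-\|D\|_F^2\le\Gamma+\operatorname{pen}(D)\le3\Gamma.
$$
Thus $\rho\sqrt{Jr}/192\le3\Gamma+3\rho^2$. The result follows from $\langle B_i,\hat B_i\rangle\le5\rho^2/4$. ∎
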